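# Optimal Replicable Testing from High-Probability Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any tester with $m$ samples and error probability $e^{-k}$ can be turned into an $O(1/\sqrt k)$-replicable tester with $O(m+k)$ samples. The reduction is black-box and applies to every hypothesis testing problem. We also give a lower bound method that loses no logarithmic factors. Together these determine the sample complexity of replicable uniformity, closeness and independence testing up to constant factors, including the dependence on the error probability. Finally, we exhibit a property for which the converse reduction fails by a polynomial factor. These results prove the independence testing conjecture of Diakonikolas, Gao, Kane, Liu and Ye, and answer both directions of their question about generic reductions.

## 1 Introduction

A tester is reliable on inputs that satisfy its promise, but on other inputs two runs may often disagree. Replicability, introduced in [ILPS22], asks for agreement on every input.

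**Definition 1.1 (Replicability [ILPS22]).** An algorithm $\mathcal A$ with random seed $r$ is *$\rho$-replicable* if, for every input distribution, two independent sample sets $T,T'$ satisfy $\Pr_{r,T,T'}[\mathcal A(T;r)\ne\mathcal A(T';r)]\le\rho$.

The notion is closely connected to differential privacy [BGH+23], and its behavior under composition was recently studied in [BBE+26]. We study its cost in hypothesis testing.

**Definition 1.2 (Testing Problems).** A testing problem consists of two disjoint families of distributions, the *yes* and *no* instances. A tester has error $\delta$ if it answers correctly on each such instance with probability at least $1-\delta$. Let $\mathsf{HP}(\delta)$ be the least worst-case number of samples of a tester with error $\delta$. Let $\mathsf{Rep}(\rho,\delta)$ be the same quantity for $\rho$-replicable testers, and put $\mathsf{Rep}(\rho)=\mathsf{Rep}(\rho,1/3)$.

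In *$\varepsilon$-testing* a property $\mathcal P$, the yes instances are the members of $\mathcal P$, and the no instances are those at total variation distance at least $\varepsilon$ from $\mathcal P$. For properties of pairs $(\mathbf p,\mathbf q)$, a sample is a draw from $\mathbf p\times\mathbf q$, and the two distances are averaged. Our main examples are *uniformity* on $[n]$, *closeness* ($\mathbf p=\mathbf q$) on $[n]$, and *independence* on $[n_1]\times[n_2]$.

Liu and Ye [LY24] gave a replicable uniformity tester with $\tilde O(\sqrt n\,\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2})$ samples. Diakonikolas, Gao, Kane, Liu and Ye [DGK+25], and independently Aamand, Aliakbarpour, Chen, Narayanan and Silwal [AAC+26], proved that this is optimal up to logarithmic factors. Both papers also give closeness testers and nearly matching lower bounds. The sharper lower bounds, those of [AAC+26], lose a factor $\log^2 n$ in the term $\sqrt n\,\varepsilon^{-2}\rho^{-1}$ unless $n\ge\varepsilon^{-6}\rho^{-2}$. For independence, [DGK+25] gives a tester and conjectures that it is nearly optimal.

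The authors of [DGK+25] also observed that all these bounds resemble the non-replicable bounds of [DGPP18, DGK+21], with $\rho^{-2}$ in place of $\log(1/\delta)$. They asked whether a generic reduction, in either direction, explains this.

### 1.1 Our Results

Our first result is such a reduction. It makes no assumption on the domain, the hypotheses or the tester.

**Theorem 1.3 (High Probability Implies Replicability).** *Let $k\ge1$ be an integer. If a testing problem has a tester with $m$ samples and error $e^{-k}$, then it has a $(6/\sqrt k)$-replicable tester with $8(m+k)$ samples and error $3e^{-k/4}$.*

Our second result shows that the reduction is optimal for all three properties.

**Theorem 1.4 (Optimal Sample Complexities).** *Let $0<\rho\le1/4$, $0<\delta\le1/3$ and $\kappa=\rho^{-2}+\ln(1/\delta)$. Let $n\ge2$ and $n_1\ge n_2\ge2$. The following hold with absolute implied constants.*

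*(a) For uniformity testing with $\varepsilon\le1/4$,*
$$\mathsf{Rep}(\rho,\delta)=\Theta\Big(\frac{\sqrt{n\kappa}+\kappa}{\varepsilon^2}\Big).$$

*(b) For closeness testing with $\varepsilon\le1/40$,*
$$\mathsf{Rep}(\rho,\delta)=\Theta\Big(\frac{n^{2/3}\kappa^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{n\kappa}+\kappa}{\varepsilon^2}\Big).$$

*(c) For independence testing with $\varepsilon\le1/40$,*
$$\mathsf{Rep}(\rho,\delta)=\Theta\Big(\frac{n_1^{2/3}n_2^{1/3}\kappa^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{n_1n_2\kappa}+\kappa}{\varepsilon^2}\Big).$$

For constant $\delta$, part (a) reads $\Theta(\sqrt n\,\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2})$. This removes the logarithmic factors from both sides of the main theorem of [DGK+25]. In part (b), the upper bound was known for $\delta\ge\mathrm{poly}(\rho)$ [AAC+26], and we close the remaining gap in the lower bound. Part (c) proves the conjecture of [DGK+25] and removes the logarithmic factors from their upper bound.

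The reduction also applies to continuous problems.

**Corollary 1.5 (Gaussian Mean Testing).** *For $\alpha\le1$ and $\rho\le1/4$, one can distinguish $\mathcal N(0,I_d)$ from $\mathcal N(\mu,I_d)$, $\|\mu\|_2\ge\alpha$, with error $0.01$ using $O(\sqrt d\,\alpha^{-2}\rho^{-1}+\alpha^{-2}\rho^{-2})$ samples, while being $\rho$-replicable on every distribution over $\mathbb R^d$.*

This matches the lower bound of [AAC+26, Theorem 1.10]. Their upper bound has logarithmic factors and an extra term $\sqrt d\,\alpha^{-1}\rho^{-2}$, and they left the gap open.

Our last result rules out a reduction in the other direction.

**Theorem 1.6 (No Converse).** *Every testing problem satisfies $\mathsf{HP}(6\rho)\le\mathsf{Rep}(\rho)$. For every sufficiently large prime $n$, there is a property of pairs of distributions on finite domains such that, for $\varepsilon=1/100$ and all $n^{-1/6}\le\rho\le1/100$,*
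$$\mathsf{Rep}(\rho)=\Theta(\mathsf{HP}(6\rho))=\Theta\big(n^{2/3}\log^{1/3}(1/\rho)\big),\qquad \mathsf{HP}(e^{-1/\rho^2})=\Omega(n^{2/3}\rho^{-2/3}).$$

Our improvements concern samples, not running time. The reduction can be implemented with $e^{O(k)}$ calls to the given tester, whereas the earlier replicable testers run in polynomial time. We leave open whether there is an efficient generic reduction.

### 1.2 Technical Overview

**Upper Bounds.** As in [ILPS22] and later work, we compare a statistic to a random threshold. The task is to extract from an arbitrary tester a statistic that has small variance under *every* distribution. Averaging over a tester's internal choices is known to help for particular statistics [ADKR19, DGK+25]. We average the acceptance probability over a random subsample, take the reciprocal, average over a second round of subsampling, and take the logarithm.

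The effect of deleting one sample is then governed by the bias of one coordinate in a certain distribution on subsets. That distribution has entropy within $k$ of the maximum, so the squared biases sum to $O(k)$. This step is the entropy proof of the level-1 inequality from [IMR14]. The reciprocal between the two averages keeps the logarithm away from its singularity. The resulting statistic has standard deviation $O(\sqrt k)$ everywhere, and a gap of order $k$ between yes and no instances.

**Lower Bounds.** Following [LY24, DGK+25], we move along a path of meta-distributions from yes instances to no instances. The difficulty is that variation in the output may come from the choice of instance, and not from sampling. In [DGK+25] this is handled through the mixing time of a random walk, and a footnote there anticipates a direct eigenvalue argument. We use such an argument, namely Witsenhausen's tensorization of maximal correlation [Wit75]. Feldman, Lyu and Talwar [FLT26] use a related tensorization for replicable estimation.

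To treat all seeds at once we integrate a cubic potential along the path, a device used by Zhang [Zha26] for replicable learning. Our path interpolates the *mixing weights* of two product meta-distributions. As a result, only one divergence between the endpoints has to be computed. The endpoints are variants of the instances in [Pan08, DK16].

**Separation.** We hide a bit using bivariate secret sharing, in the style of [BGW88]. Recovering the bit requires a three-way collision, while validity of the encoding can be tested far more cheaply. A replicable tester can therefore place its random threshold entirely in the cheap test.

## 2 Preliminaries

### 2.1 Notation

For a nonnegative vector $u$, let $\mathrm{Poi}(u)$ be the law of independent Poisson counts with means $u(c)$. We call $u$ an *intensity vector*. A *meta-distribution* is a finitely supported distribution over intensity vectors. For discrete distributions, write
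$$\Delta(P,Q)=\sum_x\frac{(P(x)-Q(x))^2}{P(x)+Q(x)}.$$

### 2.2 Probability and Information Theory

We use the following standard facts; see [BLM13] for the first two.

**Fact 2.1 (Lower Tail).** If $Y$ is binomial or Poisson with mean $\mu$, then $\Pr[Y\le\mu-t]\le e^{-t^2/(2\mu)}$ for $t\ge0$.

**Fact 2.2 (Efron–Stein).** Let $Z$ be a bounded function of independent variables $X_1,\dots,X_N$, and let $Z_i$ be any bounded function of the variables other than $X_i$. Then $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$.

**Fact 2.3 (Fisher Information).** Let $P_t$ be a path of discrete distributions that is differentiable in $\ell_1$, and let $I(t)=\sum_x\dot P_t(x)^2/P_t(x)$. For $f$ with values in $[0,1]$, Cauchy–Schwarz gives $|\frac{d}{dt}\mathbb E_{P_t}f|\le\sqrt{I(t)}$. The quantity $I(t)$ is additive over independent coordinates. For $P_t=\mathrm{Poi}(u_t)$ it equals $\sum_c\dot u_t(c)^2/u_t(c)$.

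### 2.3 Results from Prior Work

**Theorem 2.4 ([DGPP18]; [DGK+21, Theorems 1.2 and 1.3]).** *For uniformity, closeness and independence testing, $\mathsf{HP}(\delta)$ is, up to absolute constants, the corresponding expression in Theorem 1.4 with $\kappa$ replaced by $\ln(1/\delta)$.*

The separation uses the following special case of the Polishchuk–Spielman bivariate testing theorem.

**Theorem 2.5 ([PS94]).** *Let $\mathbb F$ be a field of size $n$, and let $d\le n/4$ and $\gamma\le1/100$. Let $A,C:\mathbb F^2\to\mathbb F$ be such that every $A(v,\cdot)$ and every $C(\cdot,t)$ is a polynomial of degree at most $d$. If $A$ and $C$ differ on less than a $\gamma$ fraction of $\mathbb F^2$, then some polynomial of degree at most $d$ in each variable agrees with both outside a $2\gamma$ fraction of $\mathbb F^2$.*

## 3 Generic Replicable Testing Algorithm

In this section we prove Theorem 1.3. Let $\mathcal T$ be a tester with $m$ samples and error $e^{-k}$.

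> **Algorithm 1: MakeReplicable**
>
> **Input:** samples $x_1,\dots,x_N$, where $N=8(m+k)$.
>
> 1. For $U\subseteq[N]$, let $a(U)$ be the probability that $\mathcal T$ accepts the first $m$ samples indexed by $U$. If $|U|<m$, set $a(U)=1$.
> 2. Set $F(U)=a(U)+e^{-k}(1-a(U))$.
> 3. For $S\subseteq[N]$, set $h(S)=\mathbb E_{U}F(U)$, where $U$ is a uniformly random subset of $S$.
> 4. Set $Z=\ln\mathbb E_S[1/h(S)]$, where $S$ is a uniformly random subset of $[N]$.
> 5. Draw $r$ uniformly from $[k/4,3k/4]$. Accept if $Z\le r$, and reject otherwise.

The statistic $Z$ is a deterministic function of the samples. Since $e^{-k}\le h\le1$, we have $0\le Z\le k$. We first show that $Z$ separates the two hypotheses.

**Lemma 3.1 (Gap).** *On a yes instance, $\Pr[Z\ge k/4]\le2e^{-k/4}$. On a no instance, $\Pr[Z\le3k/4]\le3e^{-k/4}$.*

*Proof.* Draw $S$ and then $U\subseteq S$ as in the algorithm. The set $U$ is independent of the samples, and $|U|$ is binomial with mean $2(m+k)$. By Fact 2.1,
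$$\Pr[|U|<m]\le\exp\Big(-\frac{(m+2k)^2}{4(m+k)}\Big)\le e^{-k}.$$
For each fixed $U$ with $|U|\ge m$, the tester $\mathcal T$ receives $m$ i.i.d. samples.

On a yes instance, therefore, $\mathbb E[1-a(U)]\le e^{-k}$. Using convexity of $1/z$ twice,
$$\mathbb E e^Z=\mathbb E\frac1{h(S)}\le\mathbb E\frac1{F(U)}\le\mathbb E\big[a(U)+e^k(1-a(U))\big]\le2.$$
On a no instance, $\mathbb E\,a(U)\le2e^{-k}$. Convexity gives $e^{-Z}\le\mathbb E_Sh(S)$, so
$$\mathbb Ee^{-Z}\le\mathbb EF(U)\le3e^{-k}.$$
Both claims follow from Markov's inequality. ∎

The next lemma does not use the correctness of $\mathcal T$.

**Lemma 3.2 (Variance).** *Under every input distribution, $\mathrm{Var}\,Z\le9k/2$.*

*Proof.* Fix the samples, and define a probability distribution on subsets of $[N]$ by
$$\nu(S)=\frac{2^{-N}e^{-Z}}{h(S)}.$$
Let $q_i=\Pr_{S\sim\nu}[i\notin S]$. Let $Z_i=\ln\mathbb E_S[1/h(S)]$, where now $S$ is a uniformly random subset of $[N]\setminus\{i\}$. Then $Z_i$ does not depend on $x_i$, and
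$$Z_i-Z=\ln(2q_i).\tag{1}$$

For $i\notin S$, a random subset of $S\cup\{i\}$ omits $i$ with probability $1/2$. Hence $h(S\cup\{i\})\ge h(S)/2$, which means that $\nu(S\cup\{i\})\le2\nu(S)$. Summing over such $S$ gives $1-q_i\le2q_i$, so
$$2q_i\ge2/3.\tag{2}$$

Since $\nu(S)\le2^{-N}e^k$ for every $S$, the entropy of $\nu$ is at least $N\ln2-k$. It is at most the sum of the entropies of the $N$ membership bits. By Pinsker's inequality, the $i$-th bit has entropy at most $\ln2-2(q_i-1/2)^2$. Therefore
$$\sum_i(2q_i-1)^2\le2k.\tag{3}$$

For $z\ge2/3$ we have $|\ln z|\le\frac32|z-1|$. So (1), (2) and (3) give $\sum_i(Z-Z_i)^2\le9k/2$ for every value of the samples. Fact 2.2 completes the proof. ∎

*Proof of Theorem 1.3.* Lemma 3.1 gives the error bound. Let $Z,Z'$ be the statistics of two independent runs with the same threshold. The outputs differ only if $r$ lies between $Z$ and $Z'$. By Lemma 3.2, this has probability at most
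$$\frac{\mathbb E|Z-Z'|}{k/2}\le\frac{\sqrt{2\,\mathrm{Var}\,Z}}{k/2}\le\frac6{\sqrt k}.\qquad∎$$

The quantities averaged in steps 3 and 4 lie in $[e^{-k},e^k]$. Nested sampling with $e^{O(k)}$ calls to $\mathcal T$ thus estimates $Z$ to within $1$, except with probability $e^{-k}$. Using this estimate changes the guarantees only by constant factors.

*Proof of the upper bounds in Theorem 1.4.* Apply Theorem 1.3 to the testers of Theorem 2.4, with $k=\lceil\max\{36\rho^{-2},4\ln(3/\delta)\}\rceil=O(\kappa)$. ∎

*Proof of Corollary 1.5.* The empirical mean of $m$ samples, scaled by $\sqrt m$, equals $W+\theta$, where $W\sim\mathcal N(0,I_d)$ and $\theta=\sqrt m\,\mu$. By the chi-squared tail bound of [LM00] and the Gaussian tail bound, except with probability $3e^{-j}$,
$$\big|\|W\|^2-d\big|\le2\sqrt{dj}+2j\quad\text{and}\quad\langle W,\theta\rangle\ge-\sqrt{2j}\,\|\theta\|.$$
Take $j=k+2$, and accept when $\|W+\theta\|^2\le d+2\sqrt{dj}+2j$. This test has error $e^{-k}$ once $m\alpha^2$ is a large constant multiple of $\sqrt{dk}+k$. Apply Theorem 1.3 with $k=\lceil36\rho^{-2}\rceil$. ∎

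## 4 Lower Bounds for Replicable Testing

Throughout this section, $\mathcal A$ is a $\rho$-replicable tester for one of the three properties, with $m\ge1$ samples and error $1/3$. Put
$$M=100\big(m+\ln(1/\rho)\big).$$
We bound $M$ from below and return to $m$ at the end.

### 4.1 Poissonization and Paths of Meta-Distributions

The *cells* are the elements of $[n]$ for uniformity and of $[n_1]\times[n_2]$ for independence. For closeness we use the grid with $(n_1,n_2)=(n,2)$, one column for each distribution.

An intensity vector on the cells is *admissible* if its total is at least $M$ and, for closeness, its two columns have equal totals. It represents the instance obtained by normalizing it, column by column in the case of closeness.

Given counts $X$, list the observed points in uniformly random order and run $\mathcal A(\cdot\,;r)$ on the first $m$. For closeness, form the two lists independently. Reject if there are too few points. Let $f_r(X)$ be the probability of acceptance over the ordering, and let $\phi_r(u)=\mathbb E_{X\sim\mathrm{Poi}(u)}f_r(X)$.

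**Lemma 4.1.** *For admissible $u$, we have $\mathbb E_r[\phi_r(u)(1-\phi_r(u))]\le\rho$. Moreover, $\mathbb E_r\phi_r(u)$ is at least $0.66$ on yes instances and at most $1/3$ on no instances.*

*Proof.* By Fact 2.1, there are too few points with probability $s\le2e^{-M/16}\le\rho/100$. Conditioned on there being enough, the input to $\mathcal A$ is i.i.d. from the instance. Thus $\phi_r(u)=(1-s)\alpha_r$, where $\alpha_r$ is the acceptance probability of $\mathcal A(\cdot\,;r)$ on that instance.

Replicability says that $\mathbb E_r[2\alpha_r(1-\alpha_r)]\le\rho$. Since $\phi_r(1-\phi_r)\le\alpha_r(1-\alpha_r)+s$, the first claim follows. The second follows from correctness and $s\le1/400$. ∎

**Lemma 4.2 (Path Lemma).** *Let $(\mathcal M_t)_{t\in[0,1]}$ be meta-distributions over admissible vectors. Suppose that $\mathcal M_0$ always gives a yes instance and that $\mathcal M_1$ gives a no instance with probability at least $0.99$. Let $u\sim\mathcal M_t$ and $X\sim\mathrm{Poi}(u)$. Suppose that for every $f$ with values in $[0,1]$:*

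*(i) $\mathrm{Var}(\mathbb E[f(X)\mid u])\le\frac23\mathrm{Var}\,f(X)$ for each $t$;*

*(ii) the function $t\mapsto\mathbb Ef(X)$ is $L$-Lipschitz.*

*Then $L\ge1/(200\rho)$.*

*Proof.* Let $a_r(t)=\mathbb E_{u\sim\mathcal M_t}\phi_r(u)$. Since $\mathrm{Var}\,f_r(X)\le a_r(1-a_r)$, condition (i) gives
$$\mathbb E_u[\phi_r(1-\phi_r)]=a_r(1-a_r)-\mathrm{Var}_u\,\phi_r\ge\tfrac13a_r(1-a_r).$$
By Lemma 4.1, it follows that $\mathbb E_r[a_r(t)(1-a_r(t))]\le3\rho$ for all $t$. The same lemma gives $\mathbb E_r[a_r(0)-a_r(1)]\ge0.3$.

Let $\Psi(z)=3z^2-2z^3$, so that $\Psi'(z)=6z(1-z)$. As $\Psi'$ is concave and symmetric, its integral over a subinterval of $[0,1]$ of given length is smallest at either end. Hence $|\Psi(y)-\Psi(z)|\ge\Psi(|y-z|)\ge(y-z)^2$. Therefore
$$0.09\le\mathbb E_r\big|\Psi(a_r(0))-\Psi(a_r(1))\big|\le6L\int_0^1\mathbb E_r[a_r(t)(1-a_r(t))]\,dt\le18L\rho.\qquad∎$$

### 4.2 Product Meta-Distributions

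Divide the cells into $B$ blocks of the same shape, and possibly some leftover cells with fixed intensities. Let $\mu_0,\mu_1$ be meta-distributions for one block, and let $\mathcal W$ be the union of their supports. Let $Q_b=\mathbb E_{w\sim\mu_b}\mathrm{Poi}(w)$ be the law of the counts in one block.

**Proposition 4.3.** *Suppose that every vector with blocks in $\mathcal W$ is admissible, that $\mu_0^{\otimes B}$ always gives a yes instance, and that $\mu_1^{\otimes B}$ gives a no instance with probability at least $0.99$. Suppose also that*
$$\sum_x\min_{w\in\mathcal W}\mathrm{Poi}(w)(x)\ge\frac13.\tag{4}$$
*Then $B\cdot\Delta(Q_0,Q_1)=\Omega(\rho^{-2})$.*

*Proof.* Put $\theta=\sin^2(\pi t/2)$, $\mu_t=(1-\theta)\mu_0+\theta\mu_1$ and $Q_t=(1-\theta)Q_0+\theta Q_1$. We apply Lemma 4.2 to $\mathcal M_t=\mu_t^{\otimes B}$.

*Condition (i).* Define $T:L^2(Q_t)\to L^2(\mu_t)$ by $Tg(w)=\mathbb E_{\mathrm{Poi}(w)}g$. It preserves constants and means. By (4), we can write $\mathrm{Poi}(w)=\frac13\omega+\frac23\omega_w$ for probability distributions $\omega,\omega_w$, where $\omega$ does not depend on $w$. For $g$ of mean zero,
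$$\|Tg\|^2=\tfrac49\mathrm{Var}_w(\mathbb E_{\omega_w}g)\le\tfrac49\,\mathbb E_w\mathbb E_{\omega_w}g^2\le\tfrac23\|g\|^2.$$

Split each factor of $L^2(Q_t)^{\otimes B}$ and of $L^2(\mu_t)^{\otimes B}$ into constants and mean-zero functions. This gives orthogonal decompositions indexed by the set $J\subseteq[B]$ of mean-zero factors. The operator $T^{\otimes B}$ maps the $J$-th summand into the $J$-th summand, with squared norm at most $(2/3)^{|J|}$. Summing over nonempty $J$ proves (i). Leftover cells can be averaged out first, which does not increase the variance of $f$.

*Condition (ii).* We have $\dot\theta^2=\pi^2\theta(1-\theta)$ and $Q_t\ge\theta(1-\theta)(Q_0+Q_1)$. So for $0<t<1$,
$$I(t)=B\,\dot\theta^2\sum_x\frac{(Q_1(x)-Q_0(x))^2}{Q_t(x)}\le\pi^2B\,\Delta(Q_0,Q_1).$$
By Fact 2.3 we may take $L=\pi\sqrt{B\,\Delta(Q_0,Q_1)}$. ∎

### 4.3 The Hard Instances

**Definition 4.4 (Tiles).** For uniformity, let $\eta=3\varepsilon$ and group the cells into pairs, with signs $s(c)=+1,-1$. For the grid problems, let $\eta=30\varepsilon$ and group the cells into $2\times2$ squares, with checkerboard signs $s(c)$. We call these groups *tiles*. In all cases $\eta\le3/4$.

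For a block with $d$ tiles and $\ell$ cells, and for $\lambda>0$ and $\sigma\in[-1,1]^d$, define
$$w^{\lambda,\sigma}(c)=\frac\lambda\ell\big(1+\eta\,\sigma_j\,s(c)\big)\qquad\text{for $c$ in tile $j$}.$$
This vector has total $\lambda$. Tile $j$ is *flat* if $\sigma_j=0$ and *perturbed* if $\sigma_j=\pm1$. Let $U_\lambda=\mathrm{Poi}(w^{\lambda,0})$, and let $V_\lambda$ be the average of $\mathrm{Poi}(w^{\lambda,\sigma})$ over $\sigma\in\{\pm1\}^d$.

A leftover row or column of the grid has intensity zero and is ignored. For uniformity, a leftover cell has the same intensity as a cell of a flat tile.

**Claim 4.5 (Distance).** *In the grid problems, a vector of flat tiles that is constant along each row is a yes instance. Perturbing tiles that carry at least a fifth of its total intensity produces a no instance.*

*Proof.* The first statement is immediate. Perturbing a tile preserves all row and column totals. For closeness, the two normalized columns are then at distance at least $\eta/5\ge2\varepsilon$, as required.

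For independence, the product of the marginals of the perturbed distribution $\mathbf p$ is the unperturbed distribution. So $d_{\rm TV}(\mathbf p,\mathbf p_1\times\mathbf p_2)\ge\eta/10=3\varepsilon$. For any product distribution $\mathbf q$,
$$d_{\rm TV}(\mathbf p,\mathbf p_1\times\mathbf p_2)\le d_{\rm TV}(\mathbf p,\mathbf q)+d_{\rm TV}(\mathbf q_1,\mathbf p_1)+d_{\rm TV}(\mathbf q_2,\mathbf p_2)\le3\,d_{\rm TV}(\mathbf p,\mathbf q).\qquad∎$$

**Claim 4.6 (Divergence).** *If $\tau>0$ and $y=\lambda^2\eta^2/\tau\le1$, then*
$$\sum_x\frac{(V_\lambda(x)-U_\lambda(x))^2}{U_\tau(x)}\le e^{(\lambda-\tau)^2/\tau}\,\frac{y^2}{d}.$$

*Proof.* For scalar intensities, summing the exponential series gives
$$\sum_x\frac{\mathrm{Poi}(a)(x)\,\mathrm{Poi}(b)(x)}{\mathrm{Poi}(c)(x)}=e^{(a-c)(b-c)/c}.$$
Multiply over the cells, using that the signs in each tile sum to zero:
$$\sum_x\frac{\mathrm{Poi}(w^{\lambda,\sigma})(x)\,\mathrm{Poi}(w^{\lambda,\sigma'})(x)}{U_\tau(x)}=\exp\Big(\frac{(\lambda-\tau)^2}\tau+\frac yd\langle\sigma,\sigma'\rangle\Big).\tag{5}$$
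Expanding the square and averaging over the signs, the sum in the claim equals $e^{(\lambda-\tau)^2/\tau}(\cosh^d(y/d)-1)$. Finally, $\cosh^d(y/d)-1\le e^{y^2/(2d)}-1\le y^2/d$. ∎

### 4.4 Lower Bound for Replicable Uniformity Testing

The next lemma gives the whole bound for uniformity, and two of the three terms for the other problems.

**Lemma 4.7.** *In each of the three problems, if $D$ is the number of cells, then*
$$M=\Omega\big(\sqrt D\,\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2}\big).$$

*Proof.* Let each tile be a block, so that $d=1$ and $B=\Theta(D)$, and set $\lambda=M/B$. All resulting vectors are admissible. If all tiles are flat, we have a yes instance. If all are perturbed, we have a no instance. For the grid problems this is Claim 4.5, and for uniformity the distance is $\eta B/n\ge\eta/3=\varepsilon$.

First let $\mathcal M_t$ be the point mass at the vector whose blocks all equal $w^{\lambda,t}$. Condition (i) of Lemma 4.2 is trivial. By Fact 2.3, $I(t)\le M\eta^2/(1-\eta)\le4M\eta^2$. Hence
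$$M=\Omega(\varepsilon^{-2}\rho^{-2}).\tag{6}$$

If $B\le\rho^{-2}$, then (6) proves the lemma, so assume $B>\rho^{-2}$. If $\lambda\eta^2>1/5$, then $M>B/(5\eta^2)\ge\sqrt B/(5\eta^2\rho)$, and we are again done.

Otherwise, let $\mu_0$ be the point mass at $w^{\lambda,0}$, and let $\mu_1$ be uniform on $w^{\lambda,\pm1}$. By (5), each $\mathrm{Poi}(w^{\lambda,\pm1})$ has chi-squared divergence $e^{\lambda\eta^2}-1\le1/4$ from $U_\lambda$. Each is therefore within total variation distance $1/4$ of $U_\lambda$, so the sum in (4) is at least $1/2$.

Claim 4.6 with $\tau=\lambda$ gives $\Delta(Q_0,Q_1)\le\lambda^2\eta^4$. Proposition 4.3 now yields $M^2\eta^4/B=\Omega(\rho^{-2})$, as required. ∎

### 4.5 Lower Bounds for Replicable Closeness and Independence Testing

For the remaining term, heavy rows mask the collisions created by the perturbed tiles.

**Lemma 4.8.** *In the grid problems, $M=\Omega(n_1^{2/3}n_2^{1/3}\varepsilon^{-4/3}\rho^{-2/3})$.*

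*Proof.* Let each block be a pair of rows, so that $B=\lfloor n_1/2\rfloor$ and $d=\lfloor n_2/2\rfloor$. Set $\lambda=M/B$.

If $\lambda>1/4$, then $M=\Omega(n_1)$. Lemma 4.7 also gives $M^2=\Omega(n_1n_2\varepsilon^{-4}\rho^{-2})$, and multiplying the two bounds proves the claim.

Now suppose $\lambda\le1/4$. Under both $\mu_0$ and $\mu_1$, a block is *heavy* with probability $\lambda$, in which case it equals $w^{1,0}$. Otherwise it is *light*. A light block equals $w^{\lambda,0}$ under $\mu_0$, and equals $w^{\lambda,\sigma}$ with uniform $\sigma\in\{\pm1\}^d$ under $\mu_1$.

We check the hypotheses of Proposition 4.3. Every block has total at least $\lambda$, divided equally among the columns, so all vectors are admissible. Every block has total at most $1$, so it receives no points with probability at least $1/e$. This gives (4). By Claim 4.5, $\mu_0^{\otimes B}$ gives only yes instances.

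The number of heavy blocks has mean $M$ and variance at most $M$. By Chebyshev's inequality, it is at most $2M\le B/2$ with probability at least $1-1/M\ge0.99$. In that event, the heavy blocks have total at most $2M$ and the light blocks have total at least $M/2$. Claim 4.5 then shows that $\mu_1^{\otimes B}$ gives a no instance.

Finally, $Q_1-Q_0=(1-\lambda)(V_\lambda-U_\lambda)$ and $Q_0+Q_1\ge2\lambda U_1$. Claim 4.6 with $\tau=1$ gives
$$B\,\Delta(Q_0,Q_1)\le B\cdot\frac{e\,\lambda^4\eta^4}{2\lambda d}\le\frac{2M^3\eta^4}{B^2d}.$$
By Proposition 4.3, $M^3=\Omega(B^2d\,\eta^{-4}\rho^{-2})$. ∎

*Proof of the lower bounds in Theorem 1.4.* Let $\Phi(\kappa)$ denote the claimed expression. Lemmas 4.7 and 4.8 give $m\ge c\,\Phi(\rho^{-2})-\ln(1/\rho)$ for an absolute constant $c>0$. Since $\ln(1/\rho)\le\ln\Phi(\rho^{-2})$ and $m\ge1$, it follows that $m=\Omega(\Phi(\rho^{-2}))$.

If $\ln(1/\delta)\le\rho^{-2}$, this is $\Omega(\Phi(\kappa))$. Otherwise, Theorem 2.4 gives $\mathsf{Rep}(\rho,\delta)\ge\mathsf{HP}(\delta)=\Omega(\Phi(\ln(1/\delta)))=\Omega(\Phi(\kappa))$. ∎

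## 5 Separating Replicable and High-Probability Testing

In this section we prove Theorem 1.6. Let $n$ be a large prime, $\mathbb F=\mathbb F_n$, $d=\lfloor n/4\rfloor$ and $\varepsilon=1/100$. All polynomials below have degree at most $d$ in each variable. Two distinct univariate ones thus differ on at least $3/4$ of $\mathbb F$.

**Definition 5.1 (The Property).** A *table* is a triple $G=(G_1,G_2,G_3)$ of polynomials in $(v,t)$ whose sum is a polynomial $g(t)$ in $t$ alone. Let $b(G)$ be the coefficient of $t^d$ in $g$. We use two domains.

- A *row* has an address $(i,v)\in[3]\times\mathbb F$. Its label is a polynomial $a(t)$.
- A *column* has an address $t\in\mathbb F$. Its label is a triple of polynomials $(c_1(v),c_2(v),c_3(v))$ whose sum is constant.

Let $\mathbf p_G$ be the law of a row with uniform address $(i,v)$ and label $G_i(v,\cdot)$. Let $\mathbf q_G$ be the law of a column with uniform address $t$ and label $(G_i(\cdot,t))_{i\in[3]}$. The pairs $(\mathbf p_G,\mathbf q_G)$ are called *valid*. The property $\mathcal P$ consists of the valid pairs with $b(G)=0$.

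### 5.1 Lower Bound for High-Probability Testing

**Lemma 5.2.** *Any tester for $\mathcal P$ with $4\le m\le d$ samples has error at least $\frac14e^{-m^3/n^2}$.*

*Proof.* Tables with different sums have different column labels at $3/4$ or more of the addresses. So a valid pair with $b(G)=1$ is a no instance. We compare a uniformly random table with $b(G)=0$ to one with $b(G)=1$. The sampled addresses are independent of $G$.

Let $E$ be the event that no $v$ has all of $(1,v),(2,v),(3,v)$ among the sampled row addresses. Fix addresses for which $E$ holds. For each sampled $v$, choose an index $i$ such that $(i,v)$ was not sampled. Prescribe the value $1$ at $v$ for this index and $0$ for the other two. Interpolate polynomials $P_1,P_2$ through their prescribed values, and put $P_3=1-P_1-P_2$. Then $P_i(v)=0$ at every sampled address $(i,v)$.

Let $W(t)$ be monic of degree $d$ and vanish at all sampled column addresses. Then $K=(P_i(v)W(t))_{i\in[3]}$ is a table with $b(K)=1$, and all its sampled labels are zero. The map $G\mapsto G+K$ is a bijection between the two sets of tables that preserves the observations. So the two cases are indistinguishable given $E$, and the error is at least $\Pr[E]/2$.

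With $\mathrm{Poi}(2m)$ rows in place of $m$, the event $E$ has probability at least $(1-(2m/(3n))^3)^n\ge e^{-m^3/n^2}$. Removing samples preserves $E$. By Fact 2.1,
$$\Pr[E]\ge e^{-m^3/n^2}-e^{-m/4}\ge\tfrac12e^{-m^3/n^2},$$
where the last step uses $m^3/n^2\le m/16$ and $m\ge4$. ∎

### 5.2 The Replicable Tester

**Lemma 5.3 (Testing Validity).** *For $k\ge1$, validity can be $\varepsilon$-tested with error $e^{-k}$ using $O(\sqrt{nk}+k)$ samples.*

*Proof.* A row $(i,v,a)$ and a column $(t,c_1,c_2,c_3)$ *conflict* if $a(t)\ne c_i(v)$. Let $\mathrm{conf}(\mathbf p,\mathbf q)$ be the probability that independent draws conflict. Let $\beta>0$ be a small absolute constant.

Test both address marginals for uniformity at distance $\beta$, each with error $e^{-k}/2$, using Theorem 2.4. Also check $\lceil k/\beta\rceil$ independent row–column pairs for conflicts. Accept if all checks pass.

A valid pair is accepted with probability at least $1-e^{-k}$. If an address marginal is $\beta$-far from uniform, or if $\mathrm{conf}(\mathbf p,\mathbf q)\ge\beta$, the input is rejected with probability at least $1-e^{-k}$. It remains to show that every other input is within $O(\beta)$ of a valid pair.

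Make the addresses exactly uniform, keeping the conditional laws of the labels (chosen arbitrarily where undefined). This moves each distribution by at most $\beta$ and gives $\mathbf p',\mathbf q'$ with $\mathrm{conf}(\mathbf p',\mathbf q')\le3\beta$.

Next, independently draw one label for each address from its conditional law. This gives distributions $\mathbf p^*,\mathbf q^*$ with uniform addresses and deterministic labels. By averaging, some outcome satisfies
$$\mathrm{conf}(\mathbf p^*,\mathbf q^*)+\mathrm{conf}(\mathbf p',\mathbf q^*)+\mathrm{conf}(\mathbf p^*,\mathbf q')\le9\beta.\tag{7}$$
For each $i$, the labels of $\mathbf p^*$ and $\mathbf q^*$ define functions $A_i,C_i$ on $\mathbb F^2$ that differ on at most a $27\beta$ fraction. By Theorem 2.5, some polynomial $G_i$ agrees with both outside an $O(\beta)$ fraction.

By (7), a row $(i,v,a)\sim\mathbf p'$ and a uniform $t$ then satisfy $a(t)\ne G_i(v,t)$ with probability $O(\beta)$. Since distinct polynomials differ on at least $3/4$ of $\mathbb F$, we get $a=G_i(v,\cdot)$ except with probability $O(\beta)$. In the same way, a column from $\mathbf q'$ has label $(G_i(\cdot,t))_{i\in[3]}$ except with probability $O(\beta)$.

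In particular, for small $\beta$, the polynomial $\sum_iG_i(\cdot,t)$ is constant for more than $d$ values of $t$. For $j\ge1$, the coefficient of $v^j$ in $\sum_iG_i$ therefore has more than $d$ roots, and so vanishes. Thus $G$ is a table, and $(\mathbf p,\mathbf q)$ is within $O(\beta)$ of $(\mathbf p_G,\mathbf q_G)$. Choose $\beta$ so that this distance is less than $\varepsilon$. ∎

**Lemma 5.4 (Decoding).** *For every integer $1\le s\le n$, there is an algorithm using $2s$ samples with the following guarantee. If $(\mathbf p,\mathbf q)$ is within $\varepsilon$ of a valid pair $(\mathbf p_G,\mathbf q_G)$, it outputs $g=G_1+G_2+G_3$ except with probability $O(e^{-\Omega(s^3/n^2)})$.*

*Proof.* Draw $2s$ rows, and call every sum of three of their labels a *candidate*. Draw $s$ columns, and output a candidate $g'$ that satisfies $g'(t)=c_1+c_2+c_3$ for as many of them as possible.

Since $d_{\rm TV}(\mathbf p,\mathbf p_G)\le2\varepsilon$, at most $12\varepsilon n\le n/2$ of the $3n$ rows in the support of $\mathbf p_G$ have $\mathbf p$-mass below $1/(6n)$. So for at least $n/2$ values of $v$, all three correct rows have mass at least $1/(6n)$. With $\mathrm{Poi}(s)$ draws, each of these triples is seen in full with probability at least $(s/(12n))^3$, independently of the others. Also, $\mathrm{Poi}(s)\le2s$ except with probability $e^{-\Omega(s)}$. Hence $g$ is a candidate except with probability $e^{-\Omega(s^3/n^2)}+e^{-\Omega(s)}$.

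A column from $\mathbf q$ matches $g$ with probability at least $1-2\varepsilon$. It matches any other fixed candidate with probability at most $1/4+2\varepsilon$. There are at most $8s^3$ candidates, and they are independent of the columns. By Hoeffding's inequality and a union bound, $g$ beats all other candidates except with probability $O(s^3)e^{-\Omega(s)}$. Since $s^3/n^2\le s$, the lemma follows. ∎

*Proof of Theorem 1.6.* For the first statement, let $\mathcal A$ be a $\rho$-replicable tester with error $1/3$, and let $f(T)=\Pr_r[\mathcal A(T;r)\text{ accepts}]$. Then
$$\mathbb E|f(T)-\mathbb Ef|\le\mathbb E|f(T)-f(T')|\le\rho.$$
We have $\mathbb Ef\ge2/3$ on yes instances and $\mathbb Ef\le1/3$ on no instances. By Markov's inequality, comparing $f(T)$ to $1/2$ gives error at most $6\rho$.

For the property $\mathcal P$ and $n^{-1/6}\le\rho\le1/100$, Lemma 5.2 gives
$$\mathsf{HP}(6\rho)=\Omega\big(n^{2/3}\log^{1/3}(1/\rho)\big),\qquad\mathsf{HP}(e^{-1/\rho^2})=\Omega(n^{2/3}\rho^{-2/3}).$$
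Here both bounds are $o(d)$, and a tester with fewer than four samples may be padded to four.

It remains to construct the replicable tester. It has two stages.

1. Run a $(\rho/2)$-replicable tester for validity with error $\rho/4$, and reject if it rejects. By Lemma 5.3 and Theorem 1.3, this takes $O(\sqrt n/\rho+\rho^{-2})=O(n^{2/3})$ samples.
2. Run the decoder of Lemma 5.4 with $s=O(n^{2/3}\log^{1/3}(1/\rho))$ chosen to make its failure probability at most $\rho/4$. Accept if and only if the coefficient of $t^d$ in its output is zero.

If the input is $\varepsilon$-far from every valid pair, each run rejects with probability at least $1-\rho/4$. The tester is then correct and replicable.

Otherwise, the input is at distance less than $\varepsilon$ from some $(\mathbf p_G,\mathbf q_G)$. In two runs, the first stages disagree with probability at most $\rho/2$. One of the two decoders fails to return $g$ with probability at most $\rho/2$. So the tester is $\rho$-replicable.

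An input in $\mathcal P$ passes both stages with probability at least $1-\rho/2$. If the input is $\varepsilon$-far from $\mathcal P$, then the table $G$ above has $b(G)\ne0$, and the tester rejects with probability at least $1-\rho/4$. Thus $\mathsf{Rep}(\rho)=O(n^{2/3}\log^{1/3}(1/\rho))$. Together with $\mathsf{HP}(6\rho)\le\mathsf{Rep}(\rho)$, this completes the proof. ∎
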